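\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\J}{\boldsymbol{j}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\title{Numerical boundary control of semi-linear multi-dimensional discrete-velocity models in the maximum norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

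\begin{abstract}
Yang and Yong proved that upwind splitting schemes for linearized discrete-velocity models on a cube decay exponentially in $\ell^2$ under dissipative boundary feedback, and left the semi-linear models open. We prove exponential decay in the maximum norm. We deduce that the semi-linear schemes are exponentially stable for data that are small in this norm, with a smallness threshold and a rate independent of the mesh. The results hold on Cartesian grids over any bounded domain, for boundary laws that satisfy a localized dissipation inequality or have small gain. We require the CFL condition and, for explicit collisions, a time step below a fixed fraction of the forward Euler limit. Static particles are allowed unless they carry a collision invariant of their own. For implicit collisions, equilibrium inflow, non-zero velocities and momentum-conserving collisions, we also treat all positive initial data. The rate then loses a factor that is logarithmic in the mesh size and the initial entropy.
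\end{abstract}

\noindent\textbf{Keywords: Discrete-velocity models, Numerical boundary control, Lyapunov function, Maximum norm, Semi-linear hyperbolic systems.}

\section{Introduction}

This paper takes up a question from the work of Yang and Yong \cite{YY2}. They discretized linearized multi-dimensional (multi-D) discrete-velocity models by an upwind step followed by an explicit or implicit collision step. They showed that suitable boundary feedback makes the numerical solution decay exponentially in $\ell^2$, uniformly in the mesh. Our goal is to pass to the maximum norm and, through it, to the semi-linear models. We first recall what is known for the equations and for their discretizations.

In one space dimension, boundary stabilization by weighted Lyapunov functions is well developed \cite{BC}; see also \cite{GW} for recent $W^{1,\infty}$ estimates with inflow data. Linear multi-D systems were treated in $L^2$ by Herty and Thein \cite{HT}. Linearized discrete-velocity models were treated in \cite{YY1} by means of the structural stability condition of \cite{Yong}. More recently, Yang \cite{Yang} proved $H^s$ stabilization of quasilinear multi-D systems with non-characteristic boundary. That hypothesis fails for a discrete-velocity model in a smooth bounded domain of dimension $d\ge2$, because every velocity is tangent to the boundary somewhere. For the Boltzmann equation one passes from $L^2$ to $L^\infty$ by Guo's method \cite{Guo}, which relies on integration over a continuum of velocities.

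On the numerical side, discrete Lyapunov functions were constructed in one dimension for conservation laws \cite{BH}, balance laws \cite{GS} and semi-linear systems \cite{GNSV}. Decoupled multi-D transport was studied in \cite{HHMT}, and mesh-uniform $\ell^2$ bounds for linearized lattice Boltzmann schemes appear in \cite{Zhao}. The closest results to ours remain Theorems 3.7 and 3.8 of \cite{YY2}. They concern the linearized model on a cube, without static particles. An $\ell^2$ estimate does not control a quadratic source uniformly in the mesh size $h$: combined with an inverse inequality, it only covers data of size $h^{d/2}$. We know of no earlier mesh-uniform stabilization result for the semi-linear multi-D schemes.

We prove the following for Cartesian grids over an arbitrary bounded domain, under the CFL condition. Here $\sigma\in(0,1]$ is the scaled mean free path and $\tau$ is the time step.
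\begin{enumerate}
\item The linear schemes decay exponentially in every $\ell^p$, $2\le p\le\infty$, uniformly in the mesh (Theorem \ref{T1}). For $p>2$ we assume a localized form of the boundary inequality of \cite{YY2}. It holds for all the control laws proposed there, and the inequality without localization does not suffice (Section \ref{S41}). The exclusion of static particles is replaced by a necessary and sufficient condition. For explicit collisions the restriction $\tau=O(\sigma^2)$ is relaxed to any fixed fraction of the forward Euler limit, which is of order $\sigma$.
\item Under the same hypotheses the semi-linear schemes are exponentially stable for data that are small in the maximum norm, with constants independent of the mesh (Theorem \ref{T2}). Arbitrary feedback laws of small gain are also allowed.
\item Suppose that the collision step is implicit, the inflow is the equilibrium, no particle is static, and collisions conserve momentum. Then every positive solution converges to the equilibrium (Theorem \ref{T3}). The rate is at least $c\sigma/\log(e+h^{-d}H_0)$, where $H_0$ is the initial relative entropy, and it is independent of the mesh after a transient.
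\end{enumerate}

The weight in our Lyapunov function is that of \cite{YY1,YY2}. The new ingredient is Lemma \ref{Lpoint}, which turns energy inequalities for all subsets of velocities into a pointwise bound, with a loss that is only polynomial in time. For two velocities on a line, it corresponds to the classical device of bounding one density along the characteristics of the other by a conservation law; see \cite{Beale,Bony}. For large data we combine the classical multiplier $x\cdot v$ (see, e.g., \cite{Perthame}) with a truncation in the spirit of DiPerna and Lions \cite{DL}.

Section \ref{S2} describes the models. Section \ref{S3} contains the schemes, the three theorems and their proofs. In Section \ref{S4} we apply them to the coplanar model and examine the sharpness of the decay rate. Section \ref{S5} lists what remains open.

\section{Multi-D discrete-velocity models}\label{S2}

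Let $v_k=(\lambda_{k1},\dots,\lambda_{kd})$, $1\le k\le K$, be the velocities, not all zero, and put $\Lambda_i=\diag(\lambda_{1i},\dots,\lambda_{Ki})$. The vector $F\in\mathbb R^K$ of densities solves
\begin{equation}\label{model}
F_t+\sum_{i=1}^d\Lambda_iF_{x_i}=\frac1\sigma\cQ(F),\qquad
\cQ(F)=\sum_{\pi}q_\pi\,(F_{k'}F_{l'}-F_kF_l)\,\zeta_\pi ,
\end{equation}
in a bounded open set $\Omega$, with $0<\sigma\le1$; see \cite{PI}. The sum runs over finitely many collisions $\pi=(k,l,k',l')$ with rates $q_\pi>0$. Here $\zeta_\pi=\one_k+\one_l-\one_{k'}-\one_{l'}$, and $\one_k$ is the $k$-th unit vector of $\mathbb R^K$. After a change of scale we may assume $\Omega\subset(0,1)^d$.

Fix a state $f^e$ with positive components and $\cQ(f^e)=0$. Set
\[
\Lambda_0=\diag(1/f_1^e,\dots,1/f_K^e),\qquad f=F-f^e,\qquad u=\Lambda_0^{1/2}f .
\]
The next lemma is the form of the structural stability condition \cite[Lemma 1]{YY1} that we need.

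\begin{lemma}\label{Lstruct}
Every collision satisfies $f^e_kf^e_l=f^e_{k'}f^e_{l'}$. Moreover, $\Lambda_0^{1/2}\cQ(F)=-Au+\cN(u)$, where $A$ is symmetric positive semi-definite, $\cN(0)=0$, and for some $C_N>0$
\begin{equation}\label{lip}
|\cN(y)-\cN(z)|\le C_N(|y|+|z|)\,|y-z| .
\end{equation}
\end{lemma}

\begin{proof}
The identity $\sum_k\cQ_k(f^e)\log f^e_k=0$ is a sum of non-positive terms, one for each collision. All of them vanish, which is the first claim. Expanding $\cQ$ at $f^e$ gives
$A=\sum_\pi q_\pi f^e_kf^e_l(\Lambda_0^{1/2}\zeta_\pi)(\Lambda_0^{1/2}\zeta_\pi)^T$
and a quadratic remainder $\cN$.
\end{proof}

Up to the end of Section \ref{S33} we use no other property of $A$ and $\cN$. In particular, the linear results apply to every system considered in \cite{YY2}. There all velocities are assumed to be non-zero. We assume less.

\begin{assumption}\label{A1}
If $Ay=0$ and $y_k=0$ for all $k$ with $v_k\ne0$, then $y=0$.
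\end{assumption}

For a model \eqref{model} with exactly one zero velocity, this says that some collision changes the number of static particles. By compactness, Assumption \ref{A1} yields $c_*\in(0,1]$ such that
\begin{equation}\label{coer}
y^TAy+\sum_{k:\,v_k\ne0}y_k^2\ge c_*|y|^2\qquad(y\in\mathbb R^K).
\end{equation}
We say that a constant depends only on the model if it is independent of $\Omega$, $\sigma$ and the mesh.

\section{Main results}\label{S3}

\subsection{Numerical schemes}

Let $h=1/N$ with $N\ge2$, let $\tau>0$, and put $t_n=n\tau$. The interior nodes are $x_{\J}=h\J$ with $\J\in\cJ=\{\J\in\mathbb Z^d:h\J\in\Omega\}$. For $1\le i\le d$ let $s_{ki}\in\mathbb Z^d$ be the $i$-th unit vector multiplied by the sign of $\lambda_{ki}$. Set
\[
c_{ki}=\frac\tau h|\lambda_{ki}|,\qquad c_{k0}=1-\sum_{i=1}^dc_{ki},\qquad \bar v=\max_k\sum_{i=1}^d|\lambda_{ki}| .
\]
The advection step is the upwind scheme
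\begin{equation}\label{adv}
\tilde u^n_{k,\J}=c_{k0}u^n_{k,\J}+\sum_{i=1}^dc_{ki}u^n_{k,\J-s_{ki}},\qquad \J\in\cJ .
\end{equation}
The values on the right at nodes outside $\cJ$ are the \emph{incoming values}. The values $u^n_{k,\J}$ with $\J\in\cJ$ and $\J+s_{ki}\notin\cJ$ for some $i$ are the \emph{outgoing values}. A \emph{boundary law} prescribes the former in terms of the latter. The \emph{trivial law} sets all incoming values to zero, that is, $F=f^e$ at the inflow.

At each node the collision step is one of
\begin{align}
u^{n+1}&=\tilde u^n+\frac\tau\sigma\bigl(-A\tilde u^n+\cN(\tilde u^n)\bigr),\label{expl}\\
u^{n+1}&=\tilde u^n+\frac\tau\sigma\bigl(-Au^{n+1}+\cN(u^{n+1})\bigr).\label{impl}
\end{align}
The \emph{linear schemes} are obtained by deleting $\cN$; on the cube they are the schemes of \cite{YY2}. We always assume
\begin{equation}\label{cfl}
\bar v\tau\le h,\qquad\text{and, for \eqref{expl} only,}\qquad \tau\|A\|\le(2-\theta)\sigma ,
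\end{equation}
where $\theta\in(0,1]$ is fixed and $\|\cdot\|$ is the spectral norm. For \eqref{impl} we put $\theta=1$.

To treat both cases together, define
\[
\begin{array}{lll}
B=A/\sigma, & \varepsilon=\sigma & \text{for \eqref{expl}},\\[2pt]
B=A(\sigma I+\tau A)^{-1}, & \varepsilon=\sigma+\tau\|A\| & \text{for \eqref{impl}},
\end{array}
\]
and $R=I-\tau B$. The linear collision step is then $u^{n+1}=R\tilde u^n$. We have $\sigma\le\varepsilon\le\bar\varepsilon:=1+\|A\|/\bar v$. The matrix $B$ is symmetric, and diagonalizing $A$ shows that
\begin{equation}\label{Bprop}
B\ge A/\bar\varepsilon,\qquad \|B\|=\|A\|/\varepsilon\le b:=\|A\|/\sigma,\qquad \tau\|B\|\le2-\theta,\qquad\|R\|\le1 .
\end{equation}

\subsection{Numerical boundary stabilization in the maximum norm}

We write $\|u\|_p=(h^d\sum_{\J}|u_{\J}|^p)^{1/p}$ and $\|u\|_\infty=\max_{\J}|u_{\J}|$, where $\J$ runs over $\cJ$. Let $\varphi_k(x)=f^e_ke^{-v_k\cdot x}$, and let $\varphi_-$, $\varphi_+$ be the minimum and maximum of these functions on $[0,1]^d$. For a parameter $\alpha>0$, define the weights
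\[
\omega_{k,\J}=1+\varphi_k(x_{\J})/\alpha .
\]
The sum $\alpha h^d\sum_{k,\J}\omega_{k,\J}u_{k,\J}^2$ is the Lyapunov function of \cite{YY2}. We shall estimate its individual terms. Put
\[
\mu_0=\frac{\varphi_-}2\min_{v_k\ne0}|v_k|^2,\qquad
C_0=\max\Bigl\{\bar\varepsilon\varphi_+,\ 2\mu_0\bar\varepsilon^2,\ \frac{4\|A\|\varphi_+^2}{c_*\mu_0}\Bigr\}.
\]
These constants depend only on the model. Choose $\alpha$ and define $\mu,\kappa,\Gamma$ by
\begin{equation}\label{alpha}
\alpha\ge\frac{C_0}{\theta\varepsilon},\qquad \mu=\frac{\mu_0}\alpha,\qquad\kappa=\frac{c_*\mu}{32},\qquad\Gamma=\frac{2(2b+\kappa)^2}{\kappa}.
\end{equation}
The three entries of $C_0$ give, respectively,
\begin{equation}\label{three}
1\le\omega_{k,\J}\le2\ \ \text{for }x_{\J}\in[0,1]^d,\qquad \mu\le\frac\theta{2\bar\varepsilon},\qquad\frac{2\varphi_+^2\|B\|}{\theta\alpha^2}\le\frac{c_*\mu}2 .
\end{equation}
Since $\varepsilon\ge\sigma$, any $\alpha\ge C_0/(\theta\sigma)$ is admissible on all meshes satisfying \eqref{cfl}.

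It is convenient to embed $\cJ\subset\{1,\dots,N-1\}^d$ in the discrete torus $\T=(\mathbb Z/(N-1)\mathbb Z)^d$, and to extend functions on $\cJ$ by zero. No periodicity is imposed on the solution. Let $\chi$ be the indicator function of $\cJ$ in $\mathbb Z^d$. For $\xi\in\T$ define the boundary flux
\begin{equation}\label{flux}
\cB^n_k(\xi)=\sum_{\J\equiv\xi}\ \sum_{i=1}^d|\lambda_{ki}|\,\bigl(\chi_{\J}-\chi_{\J-s_{ki}}\bigr)\,\omega_{k,\J}\,\bigl(u^n_{k,\J-s_{ki}}\bigr)^2,
\end{equation}
where $\J\in\mathbb Z^d$ runs over the residue class $\xi$. Incoming values enter with a plus sign and outgoing values with a minus sign. No other values appear.

To include reflecting and non-local laws, let $G$ be a group of signed permutation matrices that acts on $\{1,\dots,K\}$ in such a way that $v_{gk}=gv_k$. The choice $G=\{I\}$ is always possible. Each $g\in G$ defines a symmetry of the cube about its centre, and hence a bijection $\xi\mapsto g\xi$ of $\T$. We do not require $A$, $f^e$ or $\Omega$ to be symmetric under $G$.

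\begin{definition}\label{D1}
A boundary law is \emph{dissipative} if $\sum_k\sum_{\xi}\cB_k(\xi)\le0$ for every state. It is \emph{locally dissipative} if, for some group $G$ as above and every state,
\begin{equation}\label{loc}
\sum_{g\in G}\cB_{gk}(g\xi)\le0\qquad\text{for all $k$ and all $\xi\in\T$}.
\end{equation}
\end{definition}

Both notions refer to the chosen $\alpha$. Local dissipativity implies dissipativity, and the trivial law is locally dissipative for every $\Omega$ and $\alpha$. On the cube, dissipativity is the condition $\cB\le0$ of \cite{YY2}, with one change. Our summation by parts evaluates the weight of an outgoing value at the boundary node and not at its interior neighbour, which alters that weight by $O(h)$.

Let $\mu_k=\mu$ if $v_k\ne0$ and $\mu_k=0$ otherwise. We work with the following functions on $\T$, which vanish outside $\cJ$:
\[
e^n_k(\J)=\omega_{k,\J}(u^n_{k,\J})^2,\qquad
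\hat e^n_k(\J)=\frac{\omega_{k,\J}}{1-\mu_k\tau}(\tilde u^n_{k,\J})^2 .
\]
Our first lemma concerns the advection step.

\begin{lemma}\label{Ladv}
We have $\mu\tau\le1/2$. There are operators $T_1,\dots,T_K$, each a convex combination of translations of $\T$, such that
\begin{equation}\label{advineq}
\hat e^n_k\le T_ke^n_k+\frac{\tau}{h(1-\mu\tau)}\cB^n_k\qquad\text{on }\T .
\end{equation}
They satisfy $(T_{gk}w)\circ g=T_k(w\circ g)$ for every $g\in G$ and every function $w$ on $\T$.
\end{lemma}

\begin{proof}
If $v_k=0$, take $T_k=I$; then $\hat e_k^n=e_k^n$ and $\cB_k^n=0$. Let $v_k\ne0$, and put $\beta_{ki}=\mu|\lambda_{ki}|/|v_k|^2$. For two nodes $\J-s_{ki}$, $\J$ in the closed cube, the mean value theorem gives
\[
\omega_{k,\J-s_{ki}}-\omega_{k,\J}\ge\varphi_-|\lambda_{ki}|h/\alpha\ge2\beta_{ki}h .
\]
Since $1\le\omega\le2$, it follows that $\beta_{ki}h\le1/2$ and
\begin{equation}\label{wdecay}
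\omega_{k,\J}\le(1-\beta_{ki}h)\,\omega_{k,\J-s_{ki}},\qquad\text{while}\qquad\sum_{i=1}^dc_{ki}\beta_{ki}h=\mu\tau .
\end{equation}
In particular $\mu\tau\le1/2$, and
\[
(T_kw)(\xi)=\frac1{1-\mu\tau}\Bigl(c_{k0}w(\xi)+\sum_{i=1}^dc_{ki}(1-\beta_{ki}h)\,w(\xi-s_{ki})\Bigr)
\]
is a convex combination of translations. An element $g\in G$ maps the steps $s_{ki}$ to the steps of the velocity $gv_k$ and preserves the corresponding coefficients. This gives the last assertion.

Drop the indices $k$ and $n$. By Jensen's inequality and \eqref{wdecay}, for every $\J\in\mathbb Z^d$,
\begin{align*}
\chi_{\J}\omega_{\J}\tilde u_{\J}^2
&\le c_0\chi_{\J}\omega_{\J}u_{\J}^2+\sum_ic_i\chi_{\J}\omega_{\J}u_{\J-s_i}^2\\
&\le c_0\chi_{\J}\omega_{\J}u_{\J}^2+\sum_ic_i(1-\beta_ih)\chi_{\J-s_i}\omega_{\J-s_i}u_{\J-s_i}^2
+\sum_ic_i(\chi_{\J}-\chi_{\J-s_i})\omega_{\J}u_{\J-s_i}^2 .
\end{align*}
Summing over $\J\equiv\xi$ and dividing by $1-\mu\tau$ proves \eqref{advineq}.
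\end{proof}

For the collision step we need an inequality for every subset of the velocities. We also allow a remainder, which will later contain the nonlinear term:
\begin{equation}\label{pert}
u^{n+1}_{\J}=R\tilde u^n_{\J}+\tau r^n_{\J},\qquad|r^n_{\J}|\le\frac\kappa2|\tilde u^n_{\J}|\qquad(\J\in\cJ).
\end{equation}

\begin{lemma}\label{Lcol}
If \eqref{pert} holds, then for every $S\subset\{1,\dots,K\}$,
\[
\sum_{k\in S}e^{n+1}_k\le(1-\kappa\tau)\Bigl(\sum_{k\in S}\hat e^n_k+\Gamma\tau\sum_{k\notin S}\hat e^n_k\Bigr)\qquad\text{on }\T .
\]
\end{lemma}

\begin{proof}
Fix $\J\in\cJ$. Let $|\cdot|_\omega$ and $|\cdot|_{\hat\omega}$ be the Euclidean norms on $\mathbb R^K$ with weights $\omega_k=\omega_{k,\J}\in[1,2]$ and $\hat\omega_k=\omega_k/(1-\mu_k\tau)\in[1,4]$.

\textbf{Step 1. The full system.} Let $y\in\mathbb R^K$ and $\Phi=\diag(\varphi_k(x_{\J}))$. From $|By|^2\le\|B\|\,y^TBy$ and \eqref{Bprop} we get $|Ry|^2\le|y|^2-\theta\tau\,y^TBy$. Furthermore,
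\[
\frac1\alpha\bigl((Ry)^T\Phi Ry-y^T\Phi y\bigr)=-\frac\tau\alpha(By)^T\Phi(Ry+y)
\le\frac{\theta\tau}2y^TBy+\frac{2\varphi_+^2\|B\|\tau}{\theta\alpha^2}|y|^2 .
\]
We add the two estimates and use \eqref{Bprop} and \eqref{three}:
\[
|Ry|_\omega^2\le|y|_\omega^2-\mu\tau\,y^TAy+\tfrac12c_*\mu\tau|y|^2 .
\]
Since $\hat\omega_k-\omega_k\ge\mu_k\tau$, inequality \eqref{coer} gives
\[
|Ry|^2_\omega\le|y|_{\hat\omega}^2-\tfrac12c_*\mu\tau|y|^2\le(1-4\kappa\tau)|y|_{\hat\omega}^2 .
\]
Hence $|Ry|_\omega\le(1-2\kappa\tau)|y|_{\hat\omega}$. Note that $\kappa\tau\le1/64$.

\textbf{Step 2. A subsystem.} Let $\Pi$ be the coordinate projection onto $S$. Write $\tilde u^n_{\J}=y+z$ with $y=\Pi\tilde u^n_{\J}$. Then $\Pi Rz=-\tau\Pi Bz$, so
\[
|\Pi u^{n+1}_{\J}|_\omega\le|Ry|_\omega+\sqrt2\,\tau\Bigl(b|z|+\frac\kappa2|y|+\frac\kappa2|z|\Bigr)
\le(1-\kappa\tau)|y|_{\hat\omega}+\kappa\tau\,\frac{2b+\kappa}\kappa|z|_{\hat\omega}.
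\]
By convexity of the square,
\[
|\Pi u^{n+1}_{\J}|^2_\omega\le(1-\kappa\tau)|y|^2_{\hat\omega}+\tfrac12\Gamma\tau|z|^2_{\hat\omega}.
\]
The lemma follows because $1/2\le1-\kappa\tau$.
\end{proof}

If one uses Lemma \ref{Lcol} only for the sets $S=\{k\}$, the resulting maximum-norm bound grows like $e^{C\Gamma t}$. Using all the sets together reduces this growth to a polynomial. For $\ba\in\mathbb N^K$ write $|\ba|=\sum_ka_k$, $S(\ba)=\{k:a_k>0\}$ and $T^{\ba}=T_1^{a_1}\cdots T_K^{a_K}$.

\begin{lemma}\label{Lpoint}
Let $T_1,\dots,T_K$ be convex combinations of translations of $\T$, and let $\gamma>0$ and $n\ge1$. Suppose that non-negative functions $E^m_k$ on $\T$ satisfy
\begin{equation}\label{hyp}
\sum_{k\in S}E^{m+1}_k\le\sum_{k\in S}T_kE^m_k+\gamma\sum_{k\notin S}T_kE^m_k
\end{equation}
for all $0\le m<n$ and all non-empty $S\subset\{1,\dots,K\}$. Then
\begin{equation}\label{point}
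\sum_{k=1}^KE^n_k\le\sum_{|\ba|=n}\gamma^{|S(\ba)|-1}\,T^{\ba}\sum_{k\in S(\ba)}E^0_k .
\end{equation}
Consequently $\|\sum_kE^n_k\|_p\le K(1+\gamma n)^{K-1}\|\sum_kE^0_k\|_p$ for $1\le p\le\infty$.
\end{lemma}

\begin{proof}
For $i\ge1$ define
\[
\mathcal V(i,m)=\sum_{|\ba|=i}\gamma^{|S(\ba)|-1}\,T^{\ba}\sum_{k\in S(\ba)}E^m_k .
\]
The operators $T_k$ commute and preserve inequalities. Apply $\gamma^{|S(\ba)|-1}T^{\ba}$ to \eqref{hyp} with $S=S(\ba)$. The number $|S(\ba+\one_k)|$ equals $|S(\ba)|$ if $k\in S(\ba)$, and $|S(\ba)|+1$ otherwise. Therefore
\[
\mathcal V(i,m+1)\le\sum_{|\ba|=i}\ \sum_{k=1}^K\gamma^{|S(\ba+\one_k)|-1}\,T^{\ba+\one_k}E^m_k=\mathcal V(i+1,m).
\]
The equality holds because $(\ba,k)\mapsto(\ba+\one_k,k)$ is a bijection onto the pairs $(\ba',k)$ with $|\ba'|=i+1$ and $k\in S(\ba')$. By \eqref{hyp} for the full set,
\[
\sum_kE^n_k\le\mathcal V(1,n-1)\le\mathcal V(2,n-2)\le\dots\le\mathcal V(n,0),
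\]
which is \eqref{point}.

Each $T^{\ba}$ has norm at most one on $\ell^p(\T)$. There are $\binom Ks\binom{n-1}{s-1}$ multi-indices with $|\ba|=n$ and $|S(\ba)|=s$. Finally,
\[
\sum_{s=1}^K\binom Ks\binom{n-1}{s-1}\gamma^{s-1}\le K\sum_{s=1}^K\binom{K-1}{s-1}(\gamma n)^{s-1}=K(1+\gamma n)^{K-1}.\qedhere
\]
\end{proof}

We can now state the linear result. Set
\[
\nu=\kappa/4,\qquad C_*=\sqrt{2K|G|}\ \sup_{t\ge0}\,(1+\Gamma t)^{(K-1)/2}e^{-\kappa t/4}.
\]

\begin{theorem}\label{T1}
Let Assumption \ref{A1}, \eqref{cfl} and \eqref{alpha} hold. Let $u$ solve one of the two linear schemes or, more generally, \eqref{adv} and \eqref{pert} for all steps before $n$.
\begin{enumerate}
\item[(i)] If the boundary law is dissipative, then $\|u^n\|_2\le\sqrt2\,e^{-\kappa t_n/2}\|u^0\|_2$.
\item[(ii)] If it is locally dissipative, then for $2\le p\le\infty$,
\[
\|u^n\|_p\le\sqrt{2K|G|}\,(1+\Gamma t_n)^{(K-1)/2}e^{-\kappa t_n/2}\|u^0\|_p\le C_*e^{-\nu t_n}\|u^0\|_p .
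\]
\end{enumerate}
For fixed $\alpha\ge C_0/(\theta\sigma)$, the constants are independent of $h$, $\tau$ and $\Omega$.
\end{theorem}

\begin{proof}
(i) Sum \eqref{advineq} over $k$ and $\T$, and apply Lemma \ref{Lcol} to the full set. This shows that each step multiplies $\sum_{k,\xi}e_k(\xi)$ by at most $1-\kappa\tau$. It remains to use $1\le\omega\le2$.

(ii) Put $\bar e^m_k=\sum_{g\in G}e^m_{gk}\circ g$. By Lemma \ref{Ladv} and \eqref{loc},
\begin{equation}\label{sym}
\sum_{g\in G}\hat e^m_{gk}\circ g\le T_k\bar e^m_k .
\end{equation}
Apply Lemma \ref{Lcol} to the set $gS$ at the point $g\xi$, sum over $g$, and use \eqref{sym}. The result is
\[
\sum_{k\in S}\bar e^{m+1}_k\le(1-\kappa\tau)\Bigl(\sum_{k\in S}T_k\bar e^m_k+\Gamma\tau\sum_{k\notin S}T_k\bar e^m_k\Bigr).
\]
Thus $E^m_k=(1-\kappa\tau)^{-m}\bar e^m_k$ satisfies \eqref{hyp} with $\gamma=\Gamma\tau$. We have $|u^n|^2\le\sum_k\bar e^n_k$ and $\|\sum_k\bar e^0_k\|_{p/2}\le2|G|\,\|u^0\|_p^2$. Lemma \ref{Lpoint} with exponent $p/2$ completes the proof.
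\end{proof}

\begin{remark}
Assumption \ref{A1} is necessary. If a vector $y\ne0$ violates it, the state $u_{\J}\equiv y$ has zero outgoing values. A dissipative law then has zero incoming values, and this state is a stationary solution of both linear schemes.
\end{remark}

\begin{remark}\label{Rrate}
The smallest admissible $\alpha$ gives $\kappa=c\,\theta\varepsilon$, where $c$ depends only on the model. For the implicit step the rate is therefore of order $\sigma+\tau$, whereas the rate in \cite[Theorem 3.8]{YY2} is of order $\sigma$. Our threshold for $\alpha$ is not numerically the same as theirs.
\end{remark}

\subsection{Semi-linear schemes}\label{S33}

Fix $\alpha\ge C_0/(\theta\sigma)$ independently of the mesh, and set
\[
\rho=\min\Bigl\{\frac{\kappa\sigma}{8C_N},\ \frac12\min_k\sqrt{f^e_k}\Bigr\},\qquad\delta=\frac\rho{C_*\sqrt{2K|G|}} .
\]

\begin{lemma}\label{Lroot}
Let $|\tilde u^n_{\J}|\le\rho$. Then \eqref{impl} has exactly one solution with $|u^{n+1}_{\J}|\le2\rho$. Both this solution and the value given by \eqref{expl} satisfy \eqref{pert}, with $|r^n_{\J}|\le4C_N|\tilde u^n_{\J}|^2/\sigma$.
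\end{lemma}

\begin{proof}
For \eqref{expl} we have $r^n=\cN(\tilde u^n)/\sigma$. Equation \eqref{impl} says that $u^{n+1}$ is a fixed point of $y\mapsto R\tilde u^n+(\tau/\sigma)R\cN(y)$. By \eqref{lip}, the Lipschitz constant of this map on $\{|y|\le2\rho\}$ is at most $4C_N\rho\tau/\sigma\le\kappa\tau/2\le1/2$. The image of $0$ has norm at most $|\tilde u^n|\le\rho$. Hence the ball contains a unique fixed point, and its norm is at most $2|\tilde u^n|$. Thus $r^n=R\cN(u^{n+1})/\sigma$ obeys the stated bound. In both cases $4C_N|\tilde u^n|/\sigma\le\kappa/2$.
\end{proof}

In the next theorem, the implicit step always selects the solution given by Lemma \ref{Lroot}.

\begin{theorem}\label{T2}
Let Assumption \ref{A1} and \eqref{cfl} hold. Consider the semi-linear scheme consisting of \eqref{adv} and either \eqref{expl} or \eqref{impl}.
\begin{enumerate}
\item[(i)] If the boundary law is locally dissipative and $\|u^0\|_\infty\le\delta$, then the solution is defined for all $n$, and
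\[
\|u^n\|_p\le C_*e^{-\nu t_n}\|u^0\|_p\qquad(2\le p\le\infty).
\]
\item[(ii)] There are $k_0,\delta_0>0$ with the following property. Suppose that the boundary law, which may be non-local and nonlinear, gives incoming values of modulus at most $k_0\|u^n\|_\infty$ at each step $n$. If $\|u^0\|_\infty\le\delta_0$, then the solution is defined for all $n$, and
\[
\|u^n\|_\infty\le2C_*e^{-\nu t_n/2}\|u^0\|_\infty .
\]
\end{enumerate}
In both cases the densities $F^n_{\J}$, $\J\in\cJ$, are positive. The constants $\delta,\delta_0,k_0,C_*,\nu$ are independent of $h$, $\tau$ and $\Omega$.
\end{theorem}

\begin{proof}
(i) Suppose that $u^0,\dots,u^n$ are defined and that \eqref{pert} holds for all steps before $n$. Theorem \ref{T1} gives the asserted estimate at time $t_n$; in particular $\|u^n\|_\infty\le C_*\delta$. By \eqref{sym},
\[
\|\tilde u^n\|_\infty^2\le\sum_k\|\bar e^n_k\|_\infty\le2K|G|\,\|u^n\|_\infty^2\le\rho^2 .
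\]
By Lemma \ref{Lroot}, $u^{n+1}$ is defined and \eqref{pert} holds at step $n$. This closes the induction.

(ii) Let $\cS$ denote one step of the linear scheme with the trivial law. By Theorem \ref{T1}, its $n$-th power has norm at most $C_*e^{-\nu t_n}$ on $\ell^\infty$. Put $X=2C_*\|u^0\|_\infty$, and assume $k_0\le1$ and $\sqrt KX\le\rho$. Suppose that $\|u^m\|_\infty\le Xe^{-\nu t_m/2}$ for all $m\le n$. Each component of $\tilde u^m$ is a convex combination of interior and incoming values, so $\|\tilde u^m\|_\infty\le\sqrt KXe^{-\nu t_m/2}\le\rho$. By Lemma \ref{Lroot}, $u^{n+1}$ is defined, and
\[
\|r^m\|_\infty\le4C_NK\sigma^{-1}X^2e^{-\nu t_m/2}\qquad(m\le n).
\]

Let $z^0=0$, and let $z^{m+1}$ be obtained from $z^m$ by \eqref{adv} alone, using the incoming values of $u^m$. The static components of $z$ vanish. By \eqref{wdecay}, the numbers $Z_m=\max_{k,\,\J\in\cJ}\omega_{k,\J}|z^m_{k,\J}|$ satisfy
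\[
Z_{m+1}\le(1-\mu\tau)\max\{Z_m,\ 2k_0Xe^{-\nu t_m/2}\}.
\]
Since $\nu\le\mu$, we get $\|z^m\|_\infty\le2\sqrt Kk_0Xe^{-\nu t_m/2}$ for $m\le n+1$. The difference $y=u-z$ has zero incoming values and solves
\[
y^{m+1}=\cS y^m+\tau(r^m-Bz^{m+1}),\qquad y^0=u^0 .
\]
As $\nu\tau\le1$, we have $\tau\sum_{m\le n}e^{-\nu(t_n-t_m)}e^{-\nu t_m/2}\le(C/\nu)e^{-\nu t_{n+1}/2}$ with an absolute constant $C$. Duhamel's formula therefore yields
\[
\|u^{n+1}\|_\infty\le\Bigl(\frac12+C'(k_0+X)\Bigr)Xe^{-\nu t_{n+1}/2},
\]
where $C'$ is independent of $n$, $h$, $\tau$ and $\Omega$. The induction closes once $k_0$ and $\delta_0$ are so small that $C'(k_0+X)\le1/2$.

In both cases $\|u^n\|_\infty\le\rho$, so $F^n_k=f^e_k+\sqrt{f^e_k}\,u^n_k>0$.
\end{proof}

\begin{remark}
The data need no smoothness and no compatibility with the boundary law. For fixed $\theta$ and $\alpha=C_0/(\theta\sigma)$, we have $\Gamma/\kappa\le C\sigma^{-4}$ and hence $C_*\le C\sigma^{-2(K-1)}$. Thus $\nu\ge c\sigma$ and $\delta\ge c\sigma^{2K}$.
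\end{remark}

\subsection{Large initial data}

We now use the form \eqref{model} of the collision term. Write $z_{k,\J}=F_{k,\J}/f^e_k$ and $\eta(z)=z\log z-z+1$. Define the relative entropy and the squared Hellinger distance by
\[
H(F)=h^d\sum_{\J\in\cJ}\sum_kf^e_k\,\eta(z_{k,\J}),\qquad
D(F)=h^d\sum_{\J\in\cJ}\sum_kf^e_k\bigl(\sqrt{z_{k,\J}}-1\bigr)^2 .
\]
The quadratic weighted energy is replaced by one of linear growth, built from the convex $C^1$ function
\[
\phi(z)=\tfrac12(z-1)^2\quad(0\le z\le2),\qquad\phi(z)=z-\tfrac32\quad(z\ge2).
\]
For $z\ge0$ we have the elementary inequalities
\begin{equation}\label{elem}
\begin{gathered}
\tfrac12(\sqrt z-1)^2\le\phi(z)\le3(\sqrt z-1)^2\le3\eta(z)\le C\phi(z)\log(e+z),\\
z\le\phi(z)+\tfrac32,\qquad\phi'(z)^2\le\min\{1,2\phi(z)\}.
\end{gathered}
\end{equation}
The following lemma controls the contribution of a single collision.

\begin{lemma}\label{Lhuber}
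Let $z_1,\dots,z_4>0$, and let $w_1,\dots,w_4\in[0,2\bar v]$ satisfy $w_1+w_2=w_3+w_4$. Put $X=z_1z_2$, $Y=z_3z_4$, $\Sigma=\sum_i\phi(z_i)$ and
\[
\Xi=w_1\phi'(z_1)+w_2\phi'(z_2)-w_3\phi'(z_3)-w_4\phi'(z_4).
\]
If $\Theta\ge8\bar v$, then $(Y-X)\bigl(\Theta\log(X/Y)+\Xi\bigr)\le75\bar v^2\Sigma/\Theta$.
\end{lemma}

\begin{proof}
By \eqref{elem}, $\Xi^2\le16\bar v^2\min\{4,2\Sigma\}$. If all $z_i\ge2$, then $\Xi=w_1+w_2-w_3-w_4=0$. Otherwise one of the $z_i$ is less than $2$, and $\min\{X,Y\}\le2\max_iz_i\le2\Sigma+3$. In either case
\[
\min\{X,Y\}\,\Xi^2\le16\bar v^2(8\Sigma+6\Sigma)\le(15\bar v)^2\Sigma .
\]
Let $\Delta=|\sqrt X-\sqrt Y|$. Then $|X-Y|=\Delta^2+2\Delta\sqrt{\min\{X,Y\}}$ and $(X-Y)\log(X/Y)\ge4\Delta^2$. The quantity to be estimated is thus at most
\[
-4\Theta\Delta^2+8\bar v\Delta^2+30\bar v\Delta\sqrt\Sigma\le-3\Theta\Delta^2+30\bar v\Delta\sqrt\Sigma\le75\bar v^2\Sigma/\Theta .\qedhere
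\]
\end{proof}

\begin{theorem}\label{T3}
Assume that $v_k\ne0$ for all $k$, that $v_k+v_l=v_{k'}+v_{l'}$ for every collision, and that $\bar v\tau\le h$. Consider the semi-linear scheme \eqref{adv}, \eqref{impl} with the trivial law. For every positive $F^0$ there is a positive solution. Every positive solution satisfies
\begin{equation}\label{large}
\tau\sum_{n\ge0}D(F^n)\le\frac C\sigma H(F^0),\qquad H(F^n)\le4\exp\Bigl(-\frac{c\,\sigma t_n}{L_h}\Bigr)H(F^0),
\end{equation}
where $L_h=\log(e+h^{-d}H(F^0))$ and $c,C>0$ depend only on the model. Moreover, there is $C_\sigma$, depending only on the model and $\sigma$, such that
\[
\|u^n\|_\infty\le C_*\delta\,e^{-\nu(t_n-t_m)}\qquad\text{whenever }t_n\ge t_m\ge C_\sigma L_h^2 .
\]
Here $C_*,\delta,\nu$ are the constants of Theorem \ref{T2} for $\alpha=C_0/\sigma$ and $G=\{I\}$.
\end{theorem}

\begin{proof}
In the original variables, \eqref{adv} keeps its form, with incoming values $f^e_k$. Equation \eqref{impl} reads $F^{n+1}=\tilde F^n+(\tau/\sigma)\cQ(F^{n+1})$.

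\textbf{Step 1. Existence.} If $F^n$ is positive, so is $\tilde F^n$. At a fixed node, consider the simplex $\{F\ge0:\sum_kF_k=\sum_k\tilde F^n_k\}$. Each loss term of $\cQ_k$ contains the factor $F_k$, so $\cQ(F)+MF\ge0$ on the simplex for large $M$. Since $\sum_k\cQ_k=0$, the map
\[
F\mapsto\frac{\tilde F^n+(\tau/\sigma)(\cQ(F)+MF)}{1+M\tau/\sigma}
\]
sends the simplex into itself and has positive values. Brouwer's theorem provides a positive $F^{n+1}$.

\textbf{Step 2. The advection step.} Let $w_{k,\J}=\bar v-v_k\cdot x_{\J}$, which lies in $[0,2\bar v]$ on the closed cube. Let $v_*=\min_k|v_k|$. For $\Theta\ge8\bar v$ define
\[
\Psi(F)=h^d\sum_{\J,k}f^e_k\phi(z_{k,\J}),\qquad
\mathcal L(F)=\Theta H(F)+h^d\sum_{\J,k}f^e_kw_{k,\J}\,\phi(z_{k,\J}),
\]
with $\J\in\cJ$. Both $\eta$ and $\phi$ are convex and non-negative, and they vanish at the incoming value $z=1$. We apply Jensen's inequality to \eqref{adv}, shift the summation index, and discard the outgoing terms. Since $w_{k,\J+s_{ki}}=w_{k,\J}-|\lambda_{ki}|h$ and $\sum_ic_{ki}|\lambda_{ki}|h=\tau|v_k|^2$, we obtain
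\[
\mathcal L(\tilde F^n)\le\mathcal L(F^n)-v_*^2\tau\,\Psi(F^n).
\]

\textbf{Step 3. The collision step.} The functional $\mathcal L$ is convex, so
\[
\mathcal L(F^{n+1})-\mathcal L(\tilde F^n)\le\frac\tau\sigma h^d\sum_{\J,k}\bigl(\Theta\log z^{n+1}_{k,\J}+w_{k,\J}\phi'(z^{n+1}_{k,\J})\bigr)\cQ_k(F^{n+1}_{\J}).
\]
By Lemma \ref{Lstruct}, a collision contributes $q_\pi f^e_kf^e_l$ times an expression of the form in Lemma \ref{Lhuber}. The relation among the four weights is conservation of momentum. The right-hand side is therefore at most $C_1\tau\Psi(F^{n+1})/(\sigma\Theta)$, where $C_1$ depends only on the model. Choose $\Theta=\sigma^{-1}\max\{8\bar v,2C_1/v_*^2\}$, and put $\mathcal M^n=\mathcal L(F^n)-\frac12v_*^2\tau\Psi(F^n)$. Together with Step 2, this gives
\begin{equation}\label{Mdec}
\mathcal M^{n+1}\le\mathcal M^n-\tfrac12v_*^2\tau\,\Psi(F^n).
\end{equation}

\textbf{Step 4. Decay.} Since $v_*^2\tau\le\bar v$ and $\Psi\le3H$, we have $\frac12\Theta H(F^n)\le\mathcal M^n\le2\Theta H(F^n)$. Summing \eqref{Mdec} and using $D\le2\Psi$ proves the first estimate in \eqref{large}. We also get $H(F^n)\le4H(F^0)$, so that $z^n_{k,\J}\le\frac32+Ch^{-d}H(F^0)$ by \eqref{elem}. Another application of \eqref{elem} gives $H(F^n)\le CL_h\Psi(F^n)$. Hence \eqref{Mdec} implies $\mathcal M^{n+1}\le(1-c\sigma\tau/L_h)\mathcal M^n$, and the second estimate follows.

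Finally,
\[
f^e_k\bigl((z^n_{k,\J})^{1/2}-1\bigr)^2\le h^{-d}H(F^n)\le4\exp(L_h-c\sigma t_n/L_h).
\]
As $L_h\ge1$, a large $C_\sigma$ ensures that $\|u^n\|_\infty\le\delta\le\rho$ for all $t_n\ge C_\sigma L_h^2$. By the uniqueness in Lemma \ref{Lroot}, from any such time $t_m$ onward the solution coincides with that of Theorem \ref{T2}(i). This proves the last assertion.
\end{proof}

\section{Application to the coplanar model}\label{S4}

Let $\Omega=(0,1)^2$, $U>0$, and
\[
v_1=(U,0),\quad v_2=(-U,0),\quad v_3=(0,U),\quad v_4=(0,-U).
\]
The collision term is $\cQ(F)=(F_3F_4-F_1F_2)\zeta$ with $\zeta=(1,1,-1,-1)^T$. No velocity vanishes and momentum is conserved. Thus Assumption \ref{A1} holds and Theorem \ref{T3} applies.

\subsection{Numerical boundary conditions}\label{S41}

The three control laws of \cite[Section 4.1]{YY2} are special cases of
\begin{equation}\label{law}
f_{1,(0,m)}=f_{2,(N,m)}=f_{4,(m,N)}=0,\qquad f_{3,(m,0)}=k_1f_{2,(1,m)}+k_2f_{4,(m,1)},
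\end{equation}
where $1\le m\le N-1$. Put $W_k=\alpha/f^e_k+1$.

\begin{proposition}\label{P1}
The law \eqref{law} is locally dissipative if
\begin{equation}\label{gain}
\frac{k_1^2}{W_2}+\frac{k_2^2}{W_4}\le\frac1{W_3}.
\end{equation}
In particular, if $k_1^2f^e_2+k_2^2f^e_4<f^e_3$, then Theorems \ref{T1} and \ref{T2}(i) apply for all sufficiently large $\alpha$.
\end{proposition}

\begin{proof}
Let $G$ be the group of all eight symmetries of the square. The function $(k,\xi)\mapsto\cB_k(\xi)$ is supported in the union of the disjoint sets
\[
O_m=\bigl\{(1,(1,m)),\ (2,(N-1,m)),\ (3,(m,1)),\ (4,(m,N-1))\bigr\},\qquad1\le m\le N-1 .
\]
The reflections in the diagonal and in the two midlines show that each $O_m$ lies in a single orbit of $G$. It therefore suffices to show that the sum over each $O_m$ is non-positive. In $\T$ we have $(0,m)\equiv(N-1,m)$ and $(m,0)\equiv(m,N-1)$. Discarding the outgoing terms of $f_1$ and $f_3$ in \eqref{flux}, we find
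\[
\sum_{(k,\xi)\in O_m}\cB_k(\xi)\le\frac U\alpha\Bigl(W_3f_{3,(m,0)}^2-W_2f_{2,(1,m)}^2-W_4f_{4,(m,1)}^2\Bigr).
\]
This is non-positive by \eqref{law}, \eqref{gain} and the Cauchy--Schwarz inequality. The last claim follows from $\alpha/W_k\to f^e_k$ as $\alpha\to\infty$.
\end{proof}

For a given $\alpha$, the ellipse \eqref{gain} contains both mesh-independent ranges of gains found in \cite{YY2}. These are $k_1^2\le W_2/W_3$ with $k_2=0$, and $k_1^2\le W_2/(2W_3)$ with $k_2^2\le W_4/(2W_3)$.

\begin{remark}
Dissipativity alone gives no mesh-uniform bound in the maximum norm. Let all incoming values vanish except
\[
f_{3,(1,0)}=\Bigl(\frac{W_2}{W_3(N-1)}\Bigr)^{1/2}\sum_{m=1}^{N-1}f_{2,(1,m)} .
\]
This law is dissipative by the Cauchy--Schwarz inequality. Take $U\tau=h$ and $f^0\equiv(0,1,0,0)^T$. Then $\tilde f^0\ge0$ and $\tilde f^0_{3,(1,1)}=(W_2(N-1)/W_3)^{1/2}$. The collision step preserves the sum of the components, so $\|f^1\|_\infty\ge c\sqrt N$.
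\end{remark}

\subsection{Sharpness of the decay rate}

The rates obtained above become small with $\sigma$ and $h$. In general this cannot be avoided.

\begin{proposition}\label{P2}
Let $U=1$ and $f^e=(1,1,1,1)^T$, and impose the trivial law. There are $c,h_0>0$ with the following property. For $h\le h_0$, $\sigma\in(0,1]$ and $\tau$ satisfying \eqref{cfl}, each linear scheme has a non-zero solution with
\[
\|u^n\|_2\ge\tfrac12\|u^0\|_2\qquad\text{whenever }t_n\le c/(\sigma+h).
\]
\end{proposition}

\begin{proof}
Here $A=\zeta\zeta^T$, so $R\zeta=(1-4\tau/\varepsilon)\zeta$ and $R$ is the identity on $\zeta^\perp$. Fix a non-zero $\psi\in C_c^\infty(\Omega)$, and set
\[
y=(\psi_{x_2},-\psi_{x_2},-\psi_{x_1},\psi_{x_1})^T,\qquad w=y+(\tau-\varepsilon/4)\,\psi_{x_1x_2}\zeta .
\]
Then $\zeta^Ty=0$ and $\Lambda_1y_{x_1}+\Lambda_2y_{x_2}=\psi_{x_1x_2}\zeta$. Also $|\tau-\varepsilon/4|\le C(\sigma+h)$. Let $u^0$ consist of the nodal values of $w$, which vanishes on $\partial\Omega$. Taylor's formula gives, uniformly on the grid,
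\[
\tilde u^0=y-\frac\varepsilon4\psi_{x_1x_2}\zeta+O\bigl(\tau(\sigma+h)\bigr),\qquad
\cS u^0=R\tilde u^0=u^0+O\bigl(\tau(\sigma+h)\bigr).
\]
The operator $\cS$ has norm at most one on $\ell^2$, by Jensen's inequality and $\|R\|\le1$. Hence $\|\cS^nu^0-u^0\|_2\le C(\sigma+h)t_n$. On the other hand, $\|u^0\|_2\ge\|y\|_2$ is bounded below for small $h$.
\end{proof}

Thus, for this model and small $\sigma+h$, an $\ell^2$ decay estimate with a fixed prefactor has a rate of order at most $\sigma+h$. By Remark \ref{Rrate}, Theorem \ref{T1}(i) attains this order for the implicit step when $\tau$ is comparable to $h$, and for both steps when $h=O(\sigma)$. In particular, the rate of the explicit scheme does deteriorate as $\sigma,h\to0$, contrary to the remark following \cite[Theorem 3.8]{YY2}. The constants that enter the choice of $\alpha$ there also depend on $\sigma$.

\section{Concluding remarks}\label{S5}

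We have carried the $\ell^2$ stabilization theorems of \cite{YY2} over to the maximum norm and to the semi-linear models, for locally dissipative laws and for laws of small gain. For small data all constants are independent of the mesh. The paper is theoretical and reports no simulations.

Two limitations remain. First, Lemma \ref{Lpoint} uses the commutativity of the operators $T_k$. Our argument therefore covers arbitrary domains on Cartesian grids, but not unstructured finite volume meshes. Second, for large data the time-integrated estimate in \eqref{large} is uniform in the mesh, while the exponential rate contains the factor $1/L_h$. We do not know whether this factor can be removed.

\begin{thebibliography}{99}
\bibitem{BH} M.~K. Banda and M. Herty, Numerical discretization of stabilization problems with boundary controls for systems of hyperbolic conservation laws, \emph{Math. Control Relat. Fields} 3 (2013), 121--142.
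\bibitem{BC} G. Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}, Birkh\"auser, 2016.
\bibitem{Beale} J.~T. Beale, Large-time behavior of discrete velocity Boltzmann equations, \emph{Comm. Math. Phys.} 106 (1986), 659--678.
\bibitem{Bony} J.-M. Bony, Solutions globales born\'ees pour les mod\`eles discrets de l'\'equation de Boltzmann, en dimension 1 d'espace, \emph{Journ\'ees \'Equations aux D\'eriv\'ees Partielles}, 1987.
\bibitem{DL} R.~J. DiPerna and P.-L. Lions, On the Cauchy problem for Boltzmann equations: global existence and weak stability, \emph{Ann. of Math.} 130 (1989), 321--366.
\bibitem{GNSV} S. Gerster, F. Nagel, A. Sikstel and G. Visconti, Numerical boundary control for semilinear hyperbolic systems, arXiv:2203.14747.
\bibitem{GS} S. G\"ottlich and P. Schillen, Numerical discretization of boundary control problems for systems of balance laws: feedback stabilization, \emph{Eur. J. Control} 35 (2017), 11--18.
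\bibitem{Guo} Y. Guo, Decay and continuity of the Boltzmann equation in bounded domains, \emph{Arch. Ration. Mech. Anal.} 197 (2010), 713--809.
\bibitem{GW} Y. Guo and Y. Wang, Stability of inflow problem for hyperbolic systems, arXiv:2604.17334.
\bibitem{HHMT} M. Herty, K. Hinzmann, S. M\"uller and F. Thein, Numerical boundary control of multi-dimensional hyperbolic equations, arXiv:2410.21890.
\bibitem{HT} M. Herty and F. Thein, Boundary feedback control for hyperbolic systems, arXiv:2303.05598.
\bibitem{Perthame} B. Perthame, Time decay, propagation of low moments and dispersive effects for kinetic equations, \emph{Comm. Partial Differential Equations} 21 (1996), 659--686.
\bibitem{PI} T. P{\l}atkowski and R. Illner, Discrete velocity models of the Boltzmann equation: a survey on the mathematical aspects of the theory, \emph{SIAM Rev.} 30 (1988), 213--255.
\bibitem{Yang} H. Yang, Boundary stabilization of multi-dimensional first-order quasilinear hyperbolic systems, arXiv:2610.13577.
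\bibitem{YY1} H. Yang and W.-A. Yong, Boundary control of multidimensional discrete-velocity kinetic models, \emph{IEEE Trans. Automat. Control} 70 (2025), 6183--6190.
\bibitem{YY2} H. Yang and W.-A. Yong, Numerical boundary control of multi-dimensional discrete-velocity kinetic models, arXiv:2510.17246.
\bibitem{Yong} W.-A. Yong, Singular perturbations of first-order hyperbolic systems with stiff source terms, \emph{J. Differential Equations} 155 (1999), 89--132.
\bibitem{Zhao} J. Zhao, Mesh-uniform power stability of two-relaxation-time vector lattice Boltzmann schemes with reversible boundaries, arXiv:2608.30253.
\end{thebibliography}

\end{document}
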